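\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A Krylov Method for $\ell_1$-Regularized Quadratic Optimization with Near-Optimal Deterministic Matrix--Vector Complexity for Every Positive Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Hessian--vector products a deterministic method needs to minimize a strongly convex quadratic plus an $\ell_1$ penalty, in the worst case over all Hessians with prescribed eigenvalues $\lambda_1\le\dots\le\lambda_n$. Arithmetic is exact and only products are counted. For every spectrum the answer is
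\[
N=\min_{1\le r\le s\le n}\Big\{\,r\,d_r+\sqrt{\lambda_s/\lambda_r}+n-s\,\Big\},
\]
where $d_r$ is the worst-case number of conjugate gradient iterations that halve the error for a matrix with eigenvalues $\lambda_r,\lambda_{2r},\lambda_{3r},\dots$. The upper bound holds for any closed convex regularizer and can be attained without knowing the spectrum. The lower bound holds even if the optimal active set and signs are given. Perfect active-set prediction therefore saves at most logarithmic factors in the worst case. Moreover, following it with conjugate gradients is not optimal: this can take order $N^2$ iterations.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 90C25; 90C60; 65F10; 65K05

\section{Introduction}\label{intro}

Second-order methods for $\ell_1$-regularized optimization spend much of their effort on a piecewise quadratic model of the objective; see e.g.\ \cite{oba,lss,st}. In large applications the Hessian is often available only through its products with vectors. We study how the required number of products depends on the eigenvalues of the Hessian.

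The model has the form
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \phi(x)=g^T(x-x^0)+\tfrac12(x-x^0)^TH(x-x^0)+\mu\|x\|_1 ,
\end{equation}
where $\mu>0$ and $H$ is symmetric with spectrum $\Lambda=(\lambda_1,\dots,\lambda_n)$, $0<\lambda_1\le\dots\le\lambda_n$. We write $x^\star$ for the solution, and set
\[
\kappa=\lambda_n/\lambda_1,\qquad L=\lceil\log_2(4n\kappa)\rceil .
\]

Keskar, Nocedal, \"Oztoprak and W\"achter \cite{oba} predict the orthant face that contains the solution and apply the conjugate gradient (CG) method on that face. They choose CG because it is optimal among Krylov methods and adapts to the structure of the Hessian. They also ask which characteristics of a problem make this approach faster or slower than coordinate descent, and leave the matter open after a measure of diagonal dominance fails to explain their experiments. We take up the Krylov side of that question. How much of the spectral adaptivity of CG survives the $\ell_1$ term? How much is lost by not knowing the face? Is CG the right method once the face is known?

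For $\mu=0$ the complexity is classical. Given a finite set $\Theta\subset(0,\infty)$, let
\begin{equation}\label{dtheta}
d(\Theta)=\min\{\deg P:\ P(0)=1,\ |P(\theta)|\le\tfrac12\text{ for all }\theta\in\Theta\},
\end{equation}
where $P$ ranges over real polynomials. This is the worst-case number of CG iterations that halve the energy norm of the error when the eigenvalues form the set $\Theta$ \cite{greenbaum}. No deterministic method is essentially faster \cite{chou,nem}. We show that for \eqref{prob} the corresponding quantity is
\begin{equation}\label{N}
N=N(\Lambda)=\min_{1\le r\le s\le n}\Big\{\,r\,d_r+\sqrt{\lambda_s/\lambda_r}+n-s\,\Big\},
\end{equation}
where
\[
d_r=d(\Lambda_r),\qquad \Lambda_r=\{\lambda_r,\lambda_{2r},\dots,\lambda_{\lfloor n/r\rfloor r}\}.
\]
For every $\Lambda$, the optimality gap can be halved with $O(L^2N)$ products. Every deterministic method needs at least $N/(6000L^5)-1$ products on some instance with spectrum $\Lambda$, even if $x^0$ lies on the optimal face. Both statements assume exact arithmetic and place no charge on computations that do not involve $H$.

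The three terms in \eqref{N} describe three parts of the spectrum. The largest eigenvalues cost one product each. The middle ones cost the square root of their condition number, however tightly they are clustered. The smallest ones cost $d_r$ products each, and this is the only place where clusters and gaps help.

These bounds differ from those of accelerated proximal gradient methods \cite{fista,nes13}, which use only the extreme eigenvalues, and from recent lower bounds for linear systems \cite{dem,shamir}, which cover randomized methods but are also stated in terms of $\kappa$. The closest earlier results concern outlying eigenvalues. Axelsson and Lindskog \cite{al} estimated their effect on CG. For smooth quadratics, Liu et al.\ \cite{liu} obtain a bound of the form $\min_s\{\sqrt{\lambda_s/\lambda_1}+n-s\}$ up to logarithms, with lower bounds over classes defined by Schatten norms. For composite problems, low-rank Hessian information is exploited in \cite{nysadmm,ouyang}. Karmarkar, O'Carroll and Sidford \cite{kos} obtain deterministic Schatten-norm bounds for composite games by storing the directions in which a smoothness test fails, and we treat large eigenvalues in the same spirit. Estimates that use only the numbers and sizes of outliers cannot see gaps in the spectrum. In an example in Section~\ref{conseq} they give order $\sqrt\kappa$, whereas $N=O(\kappa^{1/4})$. We know of no earlier characterization for \eqref{prob} that covers every spectrum.

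Section~\ref{algo} describes the algorithm and Section~\ref{bounds} states the upper and lower bounds. Section~\ref{conseq} draws conclusions for active-set methods, and Section~\ref{final} lists what remains open. The two appendices contain the proofs.

\section{The Proposed Algorithm}\label{algo}

The algorithm uses nothing about the $\ell_1$-norm beyond convexity. After a translation we may take $x^0=0$ and write
\begin{equation}\label{gen}
\phi(x)=g^Tx+\tfrac12x^THx+h(x),
\end{equation}
where $h$ is a known closed convex function that is finite at $0$.

We maintain a subspace $V$ that contains the current iterate and on which the action of $H$ is known. Let the columns of $Z$ be a basis of $V$, let $\Pi$ be the orthogonal projector onto $V^\perp$, and put
\[
H_V=HZ(Z^THZ)^{-1}Z^TH ,
\]
with $H_V=0$ if $V=\{0\}$. Then $0\preceq H_V\preceq H$, and $H_V$ agrees with $H$ on $V$. Given $\tau>0$, a \emph{model step} computes the solution $\hat x$ of
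\begin{equation}\label{model}
\min_x\ g^Tx+\tfrac12x^T(H_V+\tau\Pi)x+h(x).
\end{equation}
The matrix in \eqref{model} is positive definite. It is the block BFGS update of $\tau I$ \cite{gg}, so \eqref{model} is a proximal quasi-Newton subproblem of the kind used in \cite{lss,st}. Solving it requires no new products. For $V=\{0\}$ it gives the ISTA step.

The new direction is $p=\Pi\hat x$. The step is \emph{accepted} if $p^THp\le\tau\|p\|^2$, and in either case $p$ and $Hp$ are added to $V$. After $D$ accepted steps we sum their directions and add a Krylov space of that sum to $V$. This \emph{Krylov phase} ignores $h$ and does not move the iterate. It completes one \emph{cycle}.

\begin{algorithm}[ht]
\caption{Model steps with a full-space Krylov phase}\label{alg}
\begin{algorithmic}[1]
\STATE Given $\tau>0$ and integers $D,M\ge1$. Set $x\gets0$ and $V\gets\{0\}$.
\FOR{$l=1,\dots,M$}
\STATE Set $z_l\gets0$.
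\WHILE{fewer than $D$ steps have been accepted in this cycle}
\STATE {\it Model Step}: solve \eqref{model} for $\hat x$ and set $p\gets\Pi\hat x$. If $p=0$, return $\hat x$.
\STATE Set $V\gets V+\spn\{p,Hp\}$.
\STATE If $p^THp\le\tau\|p\|^2$, set $x\gets\hat x$ and $z_l\gets z_l+p$.
\ENDWHILE
\STATE {\it Krylov Phase}: set $V\gets V+\spn\{Hz_l,\dots,H^{2D}z_l\}$.
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

Keeping the action of $H$ on $V$ up to date takes two products in step 6 and at most $2D$ in step 9.

The directions $p$ are mutually orthogonal. This yields an accelerated rate without momentum, by the summation argument that underlies the conjugate gradient method of Nemirovsky and Yudin \cite{ny}. The Krylov phase makes most of the vectors $z_l$ nearly orthogonal with respect to $H^{-1}$ as well. The small eigenvalues can then spoil only a few cycles.

\section{Complexity Bounds}\label{bounds}

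The guarantee for Algorithm~\ref{alg} and its corollary are established in Appendix~\ref{upper}.

\begin{thm}\label{thm:upper}
Let $\phi$ have the form \eqref{gen}, with $H$ positive definite, and let $1\le r\le s\le n$. Suppose that
\[
\tau\ge\lambda_s,\qquad D\ge100L^2d_r,\qquad M\ge4r,\qquad MD\ge12\sqrt{\tau/\lambda_r}.
\]
Then Algorithm~\ref{alg} uses at most $4MD+2(n-s)$ products and returns a point $x$ with
$\phi(x)-\phi(x^\star)\le\frac12(\phi(0)-\phi(x^\star))$.
\end{thm}

Call $x$ \emph{$\epsilon$-accurate} if $\phi(x)-\phi(x^\star)\le\epsilon(\phi(x^0)-\phi(x^\star))$. Such a point is obtained from $\lceil\log_2(1/\epsilon)\rceil$ runs, each started at the output of the previous one. The parameters need not be known.

\begin{cor}\label{cor:free}
There is a single deterministic method, which is given neither $\Lambda$ nor $\epsilon$, with the following property. For every problem \eqref{gen} with $H$ positive definite and every $\epsilon\in(0,\frac12]$, its best point after $O(L^8N\log(1/\epsilon))$ products is $\epsilon$-accurate.
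\end{cor}

For the converse, a \emph{method} is any deterministic procedure that receives $\Lambda$, $x^0$, $g$ and $\mu$, adaptively requests products $Hz$, and outputs a point. Its queries and its output may be arbitrary vectors. Let $\mathcal C(\Lambda,\epsilon)$ be the least number of products with which some method finds an $\epsilon$-accurate point for every instance of \eqref{prob} with spectrum $\Lambda$. Let $\mathcal C_0(\Lambda,\epsilon)$ be the same quantity for the instances with $\sgn(x^\star)=\sgn(x^0)$. For these, the optimal face is known from the start.

\begin{thm}\label{thm:main}
For every positive spectrum $\Lambda$ and every $\epsilon\in(0,\frac12]$,
\[
\frac{N}{6000L^5}-1\ \le\ \mathcal C_0(\Lambda,\epsilon)\ \le\ \mathcal C(\Lambda,\epsilon)\ \le\ 1600L^2N\,\lceil\log_2(1/\epsilon)\rceil .
\]
\end{thm}

The last inequality follows from Theorem~\ref{thm:upper}. Take the minimizing pair $(r,s)$ in \eqref{N}, and let $\tau=\lambda_s$, $D=100L^2d_r$ and $M=\max\{4r,\lceil12\sqrt{\lambda_s/\lambda_r}/D\rceil\}$. Then $MD\le4rD+12\sqrt{\lambda_s/\lambda_r}$.

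The first inequality is proved in Appendix~\ref{lower}. Eigenvectors of small eigenvalues are spread along a chain of vectors that multiplication by $H$ can traverse only slowly. The active constraints then join consecutive members of the chain through eigenvectors of large eigenvalues. The resulting Hessian has dimension $n$ and exactly the spectrum $\Lambda$.

\section{Consequences for Active-Set Methods}\label{conseq}

By Theorem~\ref{thm:main}, knowing the optimal face improves the worst-case count by at most logarithmic factors, whatever the spectrum. We now turn to the other two questions raised in the introduction.

\subsection{Clustered Eigenvalues}

Suppose that $\lambda_{\lceil n/2\rceil}\le4\lambda_1$. This holds, for example, if $H=X^TX+\delta I$ and $X$ has at most $n/2$ rows. Then
\begin{equation}\label{N0}
\tfrac12N_0\le N\le3N_0,\qquad N_0=\min_s\big\{\sqrt{\lambda_s/\lambda_1}+n-s\big\}.
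\end{equation}
For the upper bound take $r=1$ and use $d_1\le\lceil\sqrt{\lambda_s/\lambda_1}\rceil+n-s$, which follows from (P2) and (P3) in Appendix~\ref{upper}. For the lower bound consider the minimizing $r$ in \eqref{N}. If $r\le\lceil n/2\rceil$ then $\lambda_r\le4\lambda_1$. Otherwise $N\ge n/2+2\ge N_0$.

For such spectra, clustering is of essentially no use. If the eigenvalues are $1$ and $\kappa$, each with multiplicity $n/2$, then CG solves the smooth problem in two iterations, while $N$ has order $\min\{n,\sqrt\kappa\}$.

\subsection{Full Space versus Optimal Face}

When there are few small eigenvalues, gaps in the spectrum do help. Restricting $H$ to a face can destroy these gaps.

\begin{prop}\label{prop:face}
\emph{(i)} Let $H$ be positive definite with spectrum $\Lambda$. On any principal submatrix of $H$, CG halves the energy norm of the error within $2LN^2$ iterations.

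\emph{(ii)} Let $k\ge2$, and let $\Lambda$ consist of $1$, $k^2$ and $\kappa=k^4$ with multiplicities $k$, $k^2$ and $k^2$. Then $N\le3\kappa^{1/4}+2$. There is an instance of \eqref{prob} with this spectrum and $\sgn(x^\star)=\sgn(x^0)$ on which unpreconditioned CG, applied to the free variables from $x^0$, needs at least $(\sqrt\kappa-2)/4$ iterations to halve the optimality gap.
\end{prop}

The proof is at the end of Appendix~\ref{lower}. On the instance in (ii), Algorithm~\ref{alg} halves the gap with $O(\kappa^{1/4}\log^2\kappa)$ products without being told the face. CG is optimal for the reduced Hessian, but it discards the rows and columns of the fixed variables. The Krylov phase uses them.

\section{Final Remarks}\label{final}

For the quadratic problem \eqref{prob}, the number $N(\Lambda)$ plays the role that polynomial approximation on the spectrum plays for linear systems. It gives the deterministic matrix--vector complexity for every positive spectrum, up to powers of $\log(n\kappa/\epsilon)$, with or without knowledge of the active set.

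We have not tried to minimize these powers, and we make no claim about running time. Algorithm~\ref{alg} stores a basis of $V$ and solves \eqref{model} exactly. The lower bound does not cover randomized methods, or methods that read entries of $H$, such as coordinate descent. The other half of the comparison in \cite{oba} would require a similar characterization for those methods.

\appendix
\section{Convergence Analysis}\label{upper}

For a nonempty finite set $\Theta\subset(0,\infty)$, define
\[
E_k(\Theta)=\min\Big\{\max_{\theta\in\Theta}|P(\theta)|:\ \deg P\le k,\ P(0)=1\Big\}.
\]
Thus $d(\Theta)$ is the least $k$ with $E_k(\Theta)\le\frac12$. We use five standard facts.

\begin{itemize}
\item[(P1)] $E_{k+l}\le E_kE_l$ and $d(\Theta)\le|\Theta|$.
\item[(P2)] If $\Theta\subset[a,b]$, then $d(\Theta)\le\lceil\sqrt{b/a}\rceil$. This follows from the Chebyshev bound $E_k\le2e^{-2k\sqrt{a/b}}$.
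\item[(P3)] Let $\Theta'\subset\Theta$. If $P(0)=1$, $P=0$ on $\Theta\setminus\Theta'$ and $|P|\le1$ on $\Theta'$, then $d(\Theta')\ge d(\Theta)-\deg P$. In particular, deleting the $k$ largest points lowers $d$ by at most $k$.
\item[(P4)] Let $\Xi=\{\xi_0<\dots<\xi_k\}$ have Lagrange polynomials $\ell_i$, and let $Q=\sum_i(-1)^i\ell_i$. Since $\ell_i(0)$ has sign $(-1)^i$, we have $1/E_k(\Xi)=\sum_i|\ell_i(0)|=Q(0)$.
\item[(P5)] If $k<d(\Theta)$, then some $\Xi\subset\Theta$ with $k+1$ points has $E_k(\Xi)>\frac12$. Moreover, $|P(z)|\le2\max_\Theta|P|$ whenever $\deg P\le k$ and $0\le z\le\min\Theta$.
\end{itemize}
The first part of (P5) is Helly's theorem in the $k$-dimensional affine space of polynomials with $P(0)=1$. The second follows from (P4), because $|\ell_i(z)|\le|\ell_i(0)|$ for such $z$.

Our first lemma is used for both the upper and the lower bound. It says that if CG is slow on several sets that, on average, have few points in each gap of $\Theta$, then CG is slow on $\Theta$. Logarithmic potentials were applied to CG in \cite{bk}, and discretizing them at quantiles is a familiar device \cite{totik}. The decreasing weight $\rho$ below makes the estimate independent of how closely the points are spaced.

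\begin{lem}\label{lem:thin}
Let $\Theta\subset[\lambda_1,\lambda_n]$ have between $1$ and $n$ points. Let $\Xi_1,\dots,\Xi_R\subset[\lambda_1,\lambda_n]$ each have $D+1$ points and satisfy $E_D(\Xi_l)\ge2^{-L}$. Suppose that $\sum_l|\Xi_l\cap J|\le2R$ for every open interval $J$ disjoint from $\Theta$. Then $D<100L^2d(\Theta)$.
\end{lem}

\begin{proof}
We may assume that $D\ge1$.

\emph{An averaged measure.} Let $Q_l$ be the polynomial of (P4) for $\Xi_l$, so that $Q_l(0)\le2^L$. For $\zeta\in(-1,1)$, the polynomial $Q_l-\zeta$ has one zero between each two consecutive points of $\Xi_l$, and no others. Let $\nu$ be the counting measure of these zeros, averaged over $l$ and over uniformly distributed $\zeta$. It has mass $D$ and no atoms. An interval with $j$ points of $\Xi_l$ contains at most $j+1$ of the zeros. Hence $\nu(J)\le3$ for every open interval $J$ disjoint from $\Theta$.

The sum of $\ln|1-x/t|$ over the zeros $t$ of $Q_l-\zeta$ equals $\ln|Q_l(x)-\zeta|-\ln|Q_l(0)-\zeta|$. Also $\frac12\int_{-1}^1\ln|y-\zeta|\,d\zeta\ge-1$ for all real $y$. Therefore
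\begin{equation}\label{pot}
\int\ln|1-x/t|\,d\nu(t)\ge-1-\ln(1+2^L)\ge-2L\qquad\text{for all }x>0 .
\end{equation}

\emph{Choice of nodes.} Define
\[
\rho(t)=\frac{L+\log_2(\lambda_n/t)}{100L^2},\qquad d\tilde\nu=\rho\,d\nu,\qquad\eta=\frac1{16L}.
\]
On $[\lambda_1/2,\lambda_n]$ the function $\rho$ is decreasing and lies between $1/(100L)$ and $1/(50L)$. So $\tilde\nu$ has total mass $W\ge D/(100L)$, and it gives mass at most $\eta$ to each open interval disjoint from $\Theta$. Let $k=\lfloor W\rfloor$. We can then choose $\theta_0<\dots<\theta_k$ in $\Theta$ with $|\tilde\nu((0,\theta_i])-i|\le\eta$. An interval that contains $j+1$ of these nodes has $\tilde\nu$-mass at least $j-2\eta$.

\emph{The Lagrange polynomials of the nodes.} Fix $i$, and put $x=\theta_i$, $\psi(t)=\ln|1-x/t|$ and $Y=\ln\kappa$. On $[\lambda_1,\lambda_n]$ we have $\psi\le Y$. Each set $J_y=\{t>0:\psi(t)<y\}$ is an interval containing $x$. Let $c(y)$ be the number of nodes in $J_y$ other than $x$. Then $c(y)\le\tilde\nu(J_y)+2\eta$. Since $c(y)$ is a nonnegative integer, we also have
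\[
c(y)\le\frac{\tilde\nu(J_y)}{1-2\eta}\le(1+4\eta)\,\tilde\nu(J_y).
\]
Now
\[
\sum_{j\ne i}\psi(\theta_j)=kY-\int_{-\infty}^Yc(y)\,dy,\qquad
\int\psi\,d\tilde\nu=WY-\int_{-\infty}^Y\tilde\nu(J_y)\,dy .
\]
Using the additive bound on $c(y)$ for $y\ge-1$ and the multiplicative one for $y<-1$, we obtain
\begin{equation}\label{disc}
\sum_{j\ne i}\psi(\theta_j)\ge\int\psi\rho\,d\nu-Y-2\eta(Y+1)-4\eta\int_{\{\psi<-1\}}|\psi|\,\rho\,d\nu .
\end{equation}
Both $\psi(t)$ and $\rho(t)-\rho(x/2)$ are positive for $t<x/2$ and negative for $t>x/2$. Thus
\begin{equation}\label{slack}
\int\psi\rho\,d\nu=\rho(x/2)\int\psi\,d\nu+\int|\psi|\,|\rho-\rho(x/2)|\,d\nu .
\end{equation}
If $\psi(t)<-1$, then $x/t<1+e^{-1}<\sqrt2$, and so $\rho(x/2)-\rho(t)\ge1/(200L^2)\ge4\eta\rho(t)$. The last term of \eqref{slack} therefore absorbs the last term of \eqref{disc}. With \eqref{pot} and $Y+1\le L$, this gives
\[
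\sum_{j\ne i}\psi(\theta_j)\ge-\tfrac1{25}-\ln\kappa-\tfrac18\ge-\ln(2\kappa).
\]
The left side is $-\ln|\ell_i(0)|$. By (P4), $E_k(\Theta)\ge1/(2n\kappa)>2^{-L}$. By (P1), $k<L\,d(\Theta)$. Hence $D/(100L)\le W<k+1\le L\,d(\Theta)$.
\end{proof}

We next examine the model steps.

\begin{lem}\label{lem:step}
If $p^THp\le\tau\|p\|^2$ in a model step, then
\begin{equation}\label{key}
\phi(\hat x)+\tfrac\tau2\|p\|^2\le\phi(y)+\tau p^Ty\qquad\text{for all }y\in\R^n .
\end{equation}
If $\tau\ge\lambda_s$, then at most $n-s$ steps of Algorithm~\ref{alg} are rejected.
\end{lem}

\begin{proof}
Let $\underline\phi(y)=g^Ty+\frac12y^TH_Vy+h(y)\le\phi(y)$. The optimality condition for \eqref{model} is $-\tau p\in\partial\underline\phi(\hat x)$. Since $p^T\hat x=\|p\|^2$, it gives
\[
\phi(y)\ge\underline\phi(\hat x)+\tau\|p\|^2-\tau p^Ty .
\]
The matrix $H-H_V$ vanishes on $V$, so $\phi(\hat x)-\underline\phi(\hat x)=\frac12p^T(H-H_V)p\le\frac\tau2\|p\|^2$. This proves \eqref{key}.

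By step 6, the directions $p$ are mutually orthogonal and $H$-orthogonal. Hence $H-\tau I$ is positive definite on the span of the rejected ones. It has at most $n-s$ positive eigenvalues.
\end{proof}

If $p=0$, then \eqref{key} shows that $\hat x=x^\star$. We assume from now on that this does not occur, so that every $z_l$ is nonzero. By steps 6 and 9,
\begin{equation}\label{orth}
z_{l'}^TH^iz_l=0\qquad\text{for }l\ne l'\text{ and }0\le i\le2D .
\end{equation}
Call cycle $l$ \emph{slow} if $\|P(H)z_l\|>2^{-L}\|z_l\|$ for every $P$ with $\deg P\le D$ and $P(0)=1$.

\begin{lem}\label{lem:slow}
If $D\ge100L^2d_r$, then fewer than $r$ cycles are slow.
\end{lem}

\begin{proof}
Suppose that we can select $r$ slow cycles. For each of them, $\mathcal K_l=\spn\{z_l,\dots,H^Dz_l\}$ has dimension $D+1$. Indeed, otherwise the minimal polynomial of $z_l$ would have degree at most $D$, and it does not vanish at $0$. Let $T_l$ be the compression of $H$ to $\mathcal K_l$. Then $P(H)z_l=P(T_l)z_l$ for $\deg P\le D$. It follows that the eigenvalues of $T_l$ form a set $\Xi_l\subset[\lambda_1,\lambda_n]$ of $D+1$ distinct points with $E_D(\Xi_l)\ge2^{-L}$.

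Let $J=(\alpha,\beta)$ be disjoint from $\Lambda_r$; it suffices to consider bounded intervals. Then $J$ contains at most $r-1$ eigenvalues of $H$, counted with multiplicity. Take the span of the eigenvectors of $T_l$ with eigenvalues in $J$, and intersect it with $\spn\{z_l,\dots,H^{D-1}z_l\}$. The intersection has dimension at least $|\Xi_l\cap J|-1$. Each nonzero $y$ in it satisfies $Hy=T_ly$, and hence
\[
y^T(H-\alpha I)(H-\beta I)y<0 .
\]
By \eqref{orth}, the subspaces belonging to different cycles are orthogonal, both in the usual sense and with respect to this quadratic form. Therefore $\sum_l(|\Xi_l\cap J|-1)\le r-1$. Lemma~\ref{lem:thin}, with $R=r$ and $\Theta=\Lambda_r$, now gives $D<100L^2d_r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $MD+n-s$ model steps by Lemma~\ref{lem:step}, and $M$ Krylov phases. This gives the count of products.

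Let $\Delta=\phi(0)-\phi(x^\star)$. The current iterate lies in $V$, so by \eqref{key} each accepted step decreases $\phi$ by at least $\frac\tau2\|p\|^2$. The directions are orthogonal, and thus
\begin{equation}\label{sumz}
\sum_l\|z_l\|^2\le2\Delta/\tau .
\end{equation}

Let $\Gamma$ be the matrix with entries $q_l^TH^{-1}q_{l'}$, where $q_l=z_l/\|z_l\|$ and $l,l'$ range over the cycles that are not slow. The $q_l$ are orthonormal, so $\Gamma$ has order at most $n$. For such a cycle choose $P$ with $\deg P\le D$, $P(0)=1$ and $\|P(H)q_l\|\le2^{-L}$. The function $(1-P(t))/t$ is a polynomial of degree less than $D$. By \eqref{orth}, for $l'\ne l$,
\[
|q_{l'}^TH^{-1}q_l|=|q_{l'}^TH^{-1}P(H)q_l|\le\frac{2^{-L}}{\lambda_1}\le\frac1{4n\lambda_n}.
\]
The off-diagonal part of $\Gamma$ therefore has norm at most $1/(4\lambda_r)$. By interlacing, $\Gamma$ has at most $r-1$ eigenvalues above $1/\lambda_r$. By Weyl's inequality, at most $r-1$ of its diagonal entries exceed $5/(4\lambda_r)$. Discard these cycles as well as the slow ones. By Lemma~\ref{lem:slow}, at least $M-2(r-1)\ge M/2$ cycles remain, and the corresponding principal submatrix of $\Gamma$ has norm at most $2/\lambda_r$.

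Let $z$ be the sum of the remaining $z_l$. By \eqref{sumz}, $z^TH^{-1}z\le4\Delta/(\tau\lambda_r)$. Strong convexity gives $(x^\star)^THx^\star\le2\Delta$. We sum \eqref{key} with $y=x^\star$ over the accepted steps of the remaining cycles. The output $x$ is at least as good as every accepted point, so
\[
\frac{MD}2\big(\phi(x)-\phi(x^\star)\big)\le\tau z^Tx^\star\le\tau\sqrt{\frac{4\Delta}{\tau\lambda_r}}\sqrt{2\Delta}=\sqrt{\frac{8\tau}{\lambda_r}}\,\Delta .
\]
Since $MD\ge12\sqrt{\tau/\lambda_r}$, the gap is at most $\Delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
One product gives $H_{11}\in[\lambda_1,\lambda_n]$. For each triple of integers $(i,j,k)$ with $j,k\ge0$, consider the process that restarts Algorithm~\ref{alg} indefinitely with $\tau=2^iH_{11}$, $D=2^j$ and $M=2^k$. List the processes in order of increasing $\max\{|i|,j,k\}$. In round $t=1,2,\dots$, grant one product to the $m$th process if $m^2$ divides $t$. The first $t$ rounds use at most $2t$ products, of which the $m$th process receives $\lfloor t/m^2\rfloor$. The iterates lie in $V$, so their objective values are known and the best one can be kept.

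Round up the parameters chosen after Theorem~\ref{thm:main}. This yields a triple with entries $O(L)$ that satisfies the hypotheses of Theorem~\ref{thm:upper} at a cost of $O(L^2N)$ per run. Its position in the list is $m=O(L^3)$, and the bound follows.
\end{proof}

\section{Lower Bound Analysis}\label{lower}

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with orthonormal eigenvectors $v_1,\dots,v_n$. We call nonzero vectors $w_1,\dots,w_m$ a \emph{chain} if
\begin{equation}\label{chain}
w_i^TA^lw_j=0\qquad\text{whenever }0\le l<|i-j| .
\end{equation}
The main step is to spread one eigenvector evenly along a long chain. We use Fekete points and the standard device of taking powers to improve a norming constant; see e.g.\ \cite{bbcl}.

\begin{lem}\label{lem:chain}
Let $\Theta$ be a set of eigenvalues of $A$, and let $\lambda\le\min\Theta$ be an eigenvalue. Let $v$ and $v_\theta$ $(\theta\in\Theta)$ be orthonormal eigenvectors for $\lambda$ and $\theta$. Suppose that $m$ is a power of two and $d(\Theta)\ge2mL^3$. Then the span of these eigenvectors contains a chain $w_1,\dots,w_m$ with $w_t^Tv=1$ and $\|w_t\|^2\le4m$ for all $t$.
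\end{lem}

\begin{proof}
Note that $m\le n$. Split $\{1,\dots,m\}$ repeatedly into halves, and call the resulting sets, including the whole set, \emph{blocks}.

\emph{Norming sets.} We assign disjoint sets $\Theta_I\subset\Theta$ to the blocks $I$ with $|I|\ge2$, in order of increasing size. Let $R$ be the part of $\Theta$ that is unassigned when $I$ is reached, and let $k=|I|L^2$. Among the subsets of $R\cup\{0\}$ with $k+1$ points, choose one that maximizes the product of pairwise distances. It contains $0$, because moving the leftmost point to $0$ increases this product. Write it as $\Theta_I\cup\{0\}$. By maximality, each of its Lagrange polynomials is at most $1$ in absolute value on $R$.

Apply (P3) to the Lagrange polynomial of the node $0$. It shows that removing $\Theta_I$ lowers $d(R)$ by at most $k$. The sum of $k$ over all blocks is $mL^2\log_2m\le mL^3$. Hence $|R|\ge d(R)\ge mL^3$ throughout, and in particular each choice is possible.

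Let $\deg P<|I|$. The polynomial $tP(t)^{L^2}$ has degree at most $k$ and vanishes at $0$. Interpolating it on $\Theta_I\cup\{0\}$ gives
\[
\max_R|P|\le(k\kappa)^{1/L^2}\max_{\Theta_I}|P|\le2^{1/L}\max_{\Theta_I}|P| .
\]
Applying (P5) to $P^L$ gives $|P(\lambda)|\le2^{1/L}\max_R|P|$. Thus
\begin{equation}\label{norming}
\max_{R\cup\{\lambda\}}|P|\le2^{2/L}\max_{\Theta_I}|P|\qquad\text{for }\deg P<|I| .
\end{equation}
Here $R$ contains $\Theta_{I'}$ for every block $I'\supsetneq I$.

\emph{Weights.} Proceeding from the largest block downwards, we define positive measures $\omega_I$ on $\{\lambda\}\cup\bigcup_{I'\supsetneq I}\Theta_{I'}$. For the largest block, $\omega_I$ is the unit mass at $\lambda$. Given $\omega_I$ with $|I|\ge2$, the Hahn--Banach theorem and \eqref{norming} provide a signed measure $\sigma_I$ on $\Theta_I$ such that
\begin{equation}\label{moments}
\int P\,d\sigma_I=\int P\,d\omega_I\quad\text{for }\deg P<|I|,\qquad\|\sigma_I\|\le2^{2/L}\|\omega_I\| ,
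\end{equation}
where the norm is total variation. Both halves of $I$ receive the measure $\omega_I+|\sigma_I|$. For a block with one element,
\[
\|\omega_{\{t\}}\|\le(1+2^{2/L})^{\log_2m}\le4m .
\]

\emph{The vectors.} Define
\[
w_t=v+\sum_{I\ni t,\ |I|\ge2}\ \sum_{\theta\in\Theta_I}\varepsilon_{t,\theta}\sqrt{|\sigma_I(\theta)|}\;v_\theta ,
\]
where $\varepsilon_{t,\theta}=1$ if $t$ is in the left half of $I$, and $\varepsilon_{t,\theta}=-\sgn\sigma_I(\theta)$ if $t$ is in the right half. Then $w_t^Tv=1$ and $\|w_t\|^2=\|\omega_{\{t\}}\|\le4m$.

Let $i\ne j$, and let $I$ be the smallest block containing both. They lie in the same half of each larger block that contains them, in opposite halves of $I$, and together in no other block. Therefore
\[
w_i^TA^lw_j=\int t^l\,d\omega_I(t)-\int t^l\,d\sigma_I(t).
\]
This vanishes for $l<|I|$ by \eqref{moments}, and $|i-j|<|I|$.
\end{proof}

The next lemma turns a quadratic problem on a subspace into an instance of \eqref{prob}. Let $S'\subset S$ be subspaces of $\R^n$, let $0\ne b\in S$, and put
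\[
q(y)=\tfrac12y^TAy-b^Ty,\qquad \mathcal F=\{1,\dots,\dim S\}.
\]
Call an orthogonal matrix $U$ \emph{admissible} if its columns with indices in $\mathcal F$ span $S$ and $Ue_1=b/\|b\|$.

\begin{lem}\label{lem:embed}
There exist $x^0$, $g$ and $\mu>0$ such that the following hold for problem \eqref{prob} with $H=U^TAU$, for every admissible $U$.
\begin{itemize}
\item[(a)] Both $x^0$ and $x^\star$ are positive on $\mathcal F$ and zero elsewhere, and $\phi(x^\star)-\phi(x^0)=\min_Sq$.
\item[(b)] If $U(x-x^0)\in S'+S^\perp$, then $\phi(x)-\phi(x^0)\ge\min_{S'}q$.
\end{itemize}
\end{lem}

\begin{proof}
Let $y^\star$ and $y'$ minimize $q$ on $S$ and $S'$, and let $\mathbf 1$ be the indicator vector of $\mathcal F$. Take
\[
\mu>\max\{\|\nabla q(y^\star)\|,\|\nabla q(y')\|\},\qquad x^0=2\|y^\star\|\mathbf 1,\qquad g=-\mu\mathbf 1-\|b\|e_1 .
\]
Put $y=U(x-x^0)$, and let $y_\perp$ be its component in $S^\perp$. Using $|x_i|\ge x_i$ for $i\in\mathcal F$, we get
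\[
\phi(x)-\phi(x^0)\ge q(y)+\mu\sum_{i\notin\mathcal F}|x_i|\ge q(y)+\mu\|y_\perp\| .
\]
If $y\in S'+S^\perp$, then convexity and $\nabla q(y')\perp S'$ give $q(y)\ge q(y')+\nabla q(y')^Ty_\perp$. This proves (b). The same argument with $y^\star$ shows that $\phi(x)-\phi(x^0)\ge q(y^\star)$ for all $x$. Equality holds at $x=x^0+U^Ty^\star$, which is positive on $\mathcal F$ and zero elsewhere.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $K=\lfloor N/(2000L^5)\rfloor$. There is nothing to prove unless $K\ge2$. We show that no method halves the gap with $k\le(K-2)/3$ products. This gives $\mathcal C_0\ge(K-1)/3\ge N/(6000L^5)-1$.

Taking $r=s=n$ in \eqref{N} shows that $N\le n+1$, so $K<n$. Put $s=n-K$ and $\tau=\lambda_s$. Let $r$ be the least index with $\lambda_r>\tau/(100K^2)$. Then $r\le s$ and $N\le rd_r+11K$, so
\begin{equation}\label{rd}
rd_r\ge N/2 .
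\end{equation}
If $r=1$, then (P2) and (P3) give $d_1\le11K$, contradicting \eqref{rd}. Hence $r\ge2$.

\emph{Step 1: a chain of length $K$.} Let $m$ be the least power of two with $(r-1)m\ge K$. For each $j<r$ we construct a chain of length $m$ with $w_t^Tv_j=1$ and $\|w_t\|^2\le4m$. If $m=1$ we take $v_j$ itself.

Suppose that $m>1$. Then $r\le K$ and $m<2K/(r-1)\le4K/r$. By \eqref{rd} we have $d_r\ge2$, and so $2r\le n$. Let $\Theta_j'=\{\lambda_{j+r},\lambda_{j+2r},\dots\}$, and let $\Theta_j$ consist of those members whose index is at most $s$. An open interval disjoint from $\Theta_j'$ contains at most one point of $\Lambda_r$. By (P5), there is a set $\Xi\subset\Lambda_r$ of $d_r$ points with $E_{d_r-1}(\Xi)>\frac12$. Lemma~\ref{lem:thin} with $R=1$ gives $d_r\le100L^2d(\Theta_j')$. At most $2K/r$ of the largest points are deleted in passing to $\Theta_j$. By (P3) and \eqref{rd},
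\[
d(\Theta_j)\ge\frac1r\Big(\frac N{200L^2}-2K\Big)\ge\frac{8KL^3}r\ge2mL^3 .
\]
Lemma~\ref{lem:chain} now provides the chain, within the span of the $v_i$ with $i\le s$ and $i\equiv j\pmod r$.

The chains for different $j$ lie in orthogonal invariant subspaces of $A$, so their concatenation is a chain. We concatenate those with $j\le\lceil K/m\rceil$, keep the first $K$ vectors, and normalize them. This gives an orthonormal chain $w_1,\dots,w_K$. The vector $v=2\sqrt m\sum_{j\le\lceil K/m\rceil}v_j$ has $\|v\|^2\le4(K+m)\le12K$, and
\begin{equation}\label{lowvec}
a_t:=w_t^Tv\ge1,\qquad v^TAv\le12K\lambda_{r-1}\le\frac{3\tau}{25K}.
\end{equation}

\emph{Step 2: the face.} For $1\le t\le K$ put $u_t=v_{s+t}$. These eigenvectors have eigenvalues at least $\tau$, and they are orthogonal to $v$ and to every $A^lw_i$. Define
\[
f_t^\pm=(w_t\pm u_t)/a_t\quad(1\le t\le K),\qquad c_t=f_t^+-f_{t+1}^-\quad(1\le t<K).
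\]
The $2K$ vectors $f_t^\pm$ are mutually orthogonal, and each has inner product $1$ with $v$. Let
\[
S=\{c_1,\dots,c_{K-1}\}^\perp,\qquad b=f_1^-,\qquad S'=S\cap(f_K^+)^\perp .
\]
The subspace $S$ contains $b$, $f_K^+$ and $v$. In particular $S'+S^\perp=(f_K^+)^\perp$. Minimizing $q$ along $v$ and using \eqref{lowvec}, we find
\begin{equation}\label{deep}
\min_Sq\le-\frac1{2v^TAv}<-\frac{4K}\tau .
\end{equation}
For $y\in S'$ the constraints telescope:
\[
b^Ty=\sum_{t=1}^K(f_t^--f_t^+)^Ty=-2\sum_{t=1}^K\frac{u_t^Ty}{a_t}\le2\sqrt{K\,y^TAy/\tau}.
\]
Therefore
\begin{equation}\label{shallow}
\min_{S'}q\ge-\frac{2K}\tau .
\end{equation}
Take the data $x^0,g,\mu$ of Lemma~\ref{lem:embed}. By \eqref{deep} and \eqref{shallow}, no point $x$ with $U(x-x^0)\perp f_K^+$ is $\frac12$-accurate.

\emph{Step 3: what products can reach.} For $0\le t\le K-1$ define the nested subspaces
\[
G_t=\spn\{A^lw_i:\ i+l\le t\}+\spn\{u_1,\dots,u_t\}+\spn\{f_{t+1}^-\}.
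\]
Then $b\in G_0$, and $AG_t\subset G_{t+2}$ for $t\le K-3$. By \eqref{chain}, $G_t$ is orthogonal to $f_{t+1}^+$ and to $f_j^\pm$ for $j\ge t+2$. In particular $G_{K-1}\perp f_K^+$.

The space $G_t$ contains $c_1,\dots,c_t$ and is orthogonal to the other $c_j$. It is therefore invariant under the projector onto $S$, and so
\[
G_t^\perp=(G_t^\perp\cap S)\oplus(G_t^\perp\cap S^\perp).
\]
For $t\le K-2$ each summand contains a nonzero vector of $G_{t+1}$, namely $a_{t+1}^2f_{t+1}^++a_{t+2}^2f_{t+2}^-$ and $c_{t+1}$, respectively. Reflecting within the two summands, we obtain the following property. For each $y\in\R^n$ there is an orthogonal matrix $O$ that fixes $G_t$ pointwise, preserves $S$, and satisfies $Oy\in G_{t+1}$.

\emph{Step 4: choosing the instance.} We use a resisting oracle, as in \cite{nem,ny}. Fix a method that makes $k\le(K-2)/3$ queries $z_1,\dots,z_k$, and write its output as $x^0+z_{k+1}$. We claim that for each $i\le k+1$ there is an admissible $U$ such that, on the instance $H=U^TAU$,
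\[
Uz_j\in G_{3j-2}\qquad\text{for }1\le j\le i .
\]
For $i=0$ any admissible $U$ will do. Given $U$ for some $i\le k$, apply Step 3 with $t=3i$ and $y=Uz_{i+1}$. The matrix $OU$ is admissible. For $j\le i$, both $Uz_j$ and $AUz_j$ lie in $G_{3i}$, so
\[
(OU)^TA(OU)z_j=U^TAUz_j .
\]
The input and the first $i$ answers are unchanged. The method therefore produces the same $z_1,\dots,z_{i+1}$, and $OU$ satisfies the claim for $i+1$.

For $i=k+1$ we get $Uz_{k+1}\in G_{3k+1}\subset G_{K-1}$, which is orthogonal to $f_K^+$. By Step 2 the output is not $\frac12$-accurate. The instance has spectrum $\Lambda$ and satisfies $\sgn(x^\star)=\sgn(x^0)$.
\end{proof}

The nonzero starting point is not essential. In the instances above, $\|x^\star\|\le3\sqrt n\|y^\star\|$, and the origin lies in the closure of the optimal face. Hence
\[
\phi(0)-\phi(x^\star)=\tfrac12(x^\star)^THx^\star\le9n\kappa\,\big(\phi(x^0)-\phi(x^\star)\big).
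\]
One product recenters the model at the origin. For $\epsilon\le1/(18n\kappa)$, the lower bound, reduced by one, therefore also applies to the class of problems with $x^0=0$.

\begin{proof}[Proof of Proposition~\ref{prop:face}]
(i) This is the usual outlier argument \cite{al}. Let $(r,s)$ attain the minimum in \eqref{N}. By interlacing, a principal submatrix has at most $r-1$ eigenvalues below $\lambda_r$ and at most $n-s$ above $\lambda_s$. Multiply the factors $1-t/\theta$ over these eigenvalues $\theta$. On $[\lambda_r,\lambda_s]$ the product is at most $\kappa^{r-1}$ in absolute value. Now multiply by the $rL$th power of the Chebyshev polynomial from (P2) for this interval. The result equals $1$ at $0$ and is at most $\frac12$ in absolute value on the spectrum of the submatrix. Its degree is at most
\[
n-s+r+rL\lceil\sqrt{\lambda_s/\lambda_r}\rceil\le2LN^2 .
\]

(ii) For $r=k+1$ and $s=n$ we have $d_r\le2$, and so $N\le3k+2$.

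Let $m=\lfloor(k^2-1)/2\rfloor$. We use a variant of the classical tridiagonal example \cite{nes04}. Define the $m\times m$ matrix $T$ by
\[
y^TTy=\frac\kappa4\sum_{i=1}^m(y_i-y_{i+1})^2,\qquad y_{m+1}=0 .
\]
Its eigenvalues are
\[
\theta_i=\kappa\sin^2\frac{(2i-1)\pi}{2(2m+1)}\in[i^2,\kappa],\qquad 1\le i\le m .
\]
For each $i$, form a unit vector with Rayleigh quotient $\theta_i$ from two eigenvectors of $A$, using different eigenvectors for different $i$. For $i\le k$ use the eigenvalues $1$ and $\kappa$, and for $i>k$ use $k^2$ and $\kappa$. These vectors are orthogonal and $A$-orthogonal. Their span $S$ therefore has an orthonormal basis in which the compression of $A$ is $T$.

Let $b$ be the first vector of this basis, and apply Lemma~\ref{lem:embed} with the basis as the leading columns of $U$. The reduced problem is to minimize $\frac12y^TTy-y_1$. The $t$th CG iterate lies in the span $S'$ of the first $t$ basis vectors. For $t\le m$, the minimum over that span is $-2t/\kappa$, while the minimum over $S$ is $-2m/\kappa$. Halving the gap thus requires $t\ge m/2\ge(\sqrt\kappa-2)/4$.
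\end{proof}

\end{document}
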